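\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{How Accurately Must the Lower Level Be Solved?\\
Sharp Error Thresholds for Nonconvex-concave Saddle Point Problems with Bilevel Structure}
\author{Claude}
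\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex-concave saddle point problems whose objective depends on the solution of a strongly convex lower-level problem. The lower-level solver returns this solution, and the vector-Jacobian products that form hypergradients, with a persistent error $\delta$. Without a maximizing player, an error of order $\epsilon$ is small enough to find an $\epsilon$-stationary point. We show that with a maximizing player the threshold is $\epsilon^{4/3}$. If $\delta\le c\epsilon^{4/3}$, a predictor-corrector method succeeds with $\cO(\epsilon^{-3})$ queries. If $\delta\ge\epsilon^{4/3-\eta}$ for a fixed $\eta>0$, every randomized algorithm needs superpolynomially many queries in high dimension, even when the upper-level function is known and is linear in the maximization variable. More generally, suppose that Jacobian-vector products are also available, with error $\nu$. The accuracy attainable with polynomially many queries is then $\delta+\sqrt{\delta\min\{\nu,\sqrt\delta\}}$, up to an arbitrarily small loss in the exponent. Forward differentiation of the lower level can therefore lower the error floor from $\delta^{3/4}$ to $\delta$, and reverse differentiation cannot.
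\end{abstract}

\section{Introduction}
Robust learning models often evaluate a trained model against an adversary. Ahmadi and Yazdandoost Hamedani \cite{AY} formulate such models as a saddle point problem with bilevel structure (SPB),
\begin{equation}\label{eq:spb}
\min_{x\in\cX}\max_{y\in\cY}\ \cL(x,y)\triangleq\Phi(x,\theta^*(x),y)
\qquad\text{s.t.}\quad \theta^*(x)=\argmin_{\theta\in\R^m}g(x,\theta),
\end{equation}
where $\Phi$ is concave in $y$ and $g$ is strongly convex in $\theta$. Their methods use approximations of $\theta^*(x)$ and of a product $J(x)^\top v$, where $J$ is the Jacobian of $\theta^*$. The approximation errors are driven down by the choice of step-sizes.

We ask what can be achieved when these errors stay at a level $\delta$. They change the stationarity gap of a pair $(x,y)$ by only $\cO(\delta)$, so exhaustive search finds an $\cO(\delta)$-stationary pair. The analysis in \cite{AY} gives much less. It regularizes the maximization with a parameter $\mu$, which biases the gap by $\cO(\mu)$, and a persistent error adds $\cO(\delta/\mu)$ to its bound on the dual tracking error. The resulting floor is $\sqrt\delta$. We show that, for algorithms making polynomially many queries, the correct floor is $\delta^{3/4}$.

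\subsection{Literature Review}
\paragraph{Bilevel Optimization.}
The hypergradient error is at most proportional to the errors of the inner solves \cite{GW,BCS}, so bilevel minimization tolerates $\delta$ of order $\epsilon$. The model closest to ours is that of Kwon, Kwon and Lyu \cite{KKL}, whose oracle supplies an $\cO(\epsilon)$-accurate lower-level solution. They prove polynomial upper and lower bounds for stochastic problems without a maximizing player. Forward and reverse differentiation are compared in terms of time and memory in \cite{FDFP}.

\paragraph{Saddle Point Problems.}
With exact gradients, the optimal deterministic complexity of game stationarity in nonconvex-concave problems is of order $\epsilon^{-5/2}$ \cite{PZL,ZXS}. Projection-free methods appear in \cite{NSHLR,BYJ,GSH}. For \eqref{eq:spb}, the bounds in \cite{AY} are $\cO(\epsilon^{-4})$ iterations with a linear minimization oracle (LMO) for $\cX$ and $\cO(\epsilon^{-5})$ with a projection oracle (PO). The first becomes $\cO(\epsilon^{-3})$ if $\Phi$ is linear in $y$.

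\paragraph{Persistent Errors.}
Convergence to a noise-dependent neighborhood is known for convex problems \cite{DGN} and for nonconvex problems with noisy equality constraints \cite{BSZ}; see also the survey \cite{BCS}. A threshold between polynomial and superpolynomial query complexity was found in \cite{JLGJ} for minimization with noisy function values. We know of no such result for the accuracy of a lower-level solution.

\subsection{Contribution}
Let $\nu$ be the error of the forward products $J(x)d$, with $\nu=\infty$ if they are unavailable, and put
\begin{equation}\label{eq:floor}
\bar\nu\triangleq\min\{\nu,\sqrt\delta\},\qquad \epsilon_*\triangleq\delta+\sqrt{\delta\bar\nu}.
\end{equation}
Our results hold for both gap functions of \cite{AY}.
\begin{itemize}
\item If $\epsilon\ge50\epsilon_*$, a deterministic method finds an $\epsilon$-stationary pair with $\cO(\epsilon^{-3})$ lower-level queries and $\cO(\epsilon^{-3})$ calls to the LMO or PO (Theorem \ref{thm:upper}).
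\item If $\epsilon^{1-\eta}\le\epsilon_*$ for a fixed $\eta>0$, no randomized algorithm has a dimension-free query bound polynomial in $1/\epsilon$. This remains true if the reverse products $J(x)^\top v$ are accurate to any fixed power of $\epsilon$ (Theorem \ref{thm:lower}).
\end{itemize}
The method combines two known devices: moving the lower-level iterate along the Jacobian, as in \cite{CSXY}, and tilting it by the upper-level gradient, as in the penalty method of \cite{KKWN}. Our observation is that together they make the two errors enter through their product. For the lower bound we encode a map in a quadratic lower level, as in \cite{KKL}. The main step is to make the stationarity conditions imitate a vector field that is not a gradient. Zeros of such fields are hard to find \cite{HPV}. We give a self-contained argument based on nested binary search, a scheme familiar from Tarski fixed points \cite{EPRY}.

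\subsection{Motivating Examples}
\textbf{Robust Multi-task Learning:} In the example of \cite{AY}, $\Phi=\sum_iy_i\ell_i(x,\theta_i)$ and $\cY$ is a simplex. If a routine with a fixed stopping rule trains the task models $\theta_i$, repeating the call does not reduce its error.

\textbf{Simulation-based Design:} Let $\theta^*(x)$ be an equilibrium state computed on a fixed mesh, and let $y$ weight the violations of design requirements. An adjoint code supplies reverse products, and a tangent code supplies forward products. Formula \eqref{eq:floor} quantifies the worst-case benefit of having both.

\section{Preliminaries}
\subsection{Assumptions and Definitions}
Norms are Euclidean or operator norms unless marked otherwise, and $\cP_C$ is the projection onto $C$.

\begin{assumption}[Upper level]\label{as:up}
The sets $\cX\subset\R^n$ and $\cY$ are convex and compact, with diameters at most $1$. The function $\Phi$ is concave in $y$ and has a $1$-Lipschitz gradient. Moreover, $\|\nabla\Phi(x,\theta^*(x),y)\|\le1$ on $\cX\times\cY$.
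\end{assumption}

\begin{assumption}[Lower level]\label{as:low}
The Jacobian $J(x)\in\R^{m\times n}$ of $\theta^*$ is $1$-Lipschitz and satisfies $\|J(x)\|\le1$ on $\R^n$.
\end{assumption}

\begin{remark}
For $x\in\cX$, these conditions follow from the assumptions of \cite{AY} after rescaling $x,\theta,y$ and $\Phi$. Rescaling changes gaps and errors by problem-dependent constants only. Our LMO method queries only points of $\cX$. The PO method may query points within distance $2\sqrt\delta$ of $\cX$, and the lower bound allows queries anywhere.
\end{remark}

\begin{definition}[Oracle]
A $(\delta,\nu)$-oracle, with $\delta>0$, answers three kinds of queries:
\begin{enumerate}
\item a \emph{solution query} at $x$ returns $\tilde\theta(x)$ within distance $\delta$ of $\theta^*(x)$;
\item a \emph{reverse query} at $(x,v)$ returns $R(x,v)$ within distance $\delta\|v\|$ of $J(x)^\top v$;
\item a \emph{forward query} at $(x,d)$ returns a vector within distance $\nu\|d\|$ of $J(x)d$.
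\end{enumerate}
The errors are otherwise arbitrary. An algorithm knows $\Phi,\cX,\cY,\delta$ and $\nu$, and it accesses the lower level only through the oracle. We count its queries.
\end{definition}

\begin{definition}[Gap functions of \cite{AY}, with unit step-sizes]
Let
\begin{gather*}
\cG^{\rm LMO}_\cX(x,y)\triangleq\max_{s\in\cX}\ip{\nabla_x\cL(x,y),x-s},\qquad
\cG^{\rm PO}_\cX(x,y)\triangleq\|x-\cP_\cX(x-\nabla_x\cL(x,y))\|,\\
\cG_\cY(x,y)\triangleq\|y-\cP_\cY(y+\nabla_y\cL(x,y))\|.
\end{gather*}
A pair in $\cX\times\cY$ is $\epsilon$-stationary, in the LMO or PO sense, if $\cG_\cX+\cG_\cY\le\epsilon$ for the corresponding primal gap.
\end{definition}

\subsection{Problem Properties}
We have $\nabla_x\cL=\nabla_x\Phi+J^\top\nabla_\theta\Phi$ and $\nabla_y\cL=\nabla_y\Phi$. Hence $\|\nabla_x\cL\|\le\sqrt2$ and $\|\nabla_y\cL\|\le1$. Each gap is a $1$-Lipschitz function of the gradient appearing in it. The next two lemmas are standard and are proved in the Appendix.

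\begin{lemma}\label{lem:gap}
If $(x,y)$ is $\epsilon$-stationary in either sense, then for all $x'\in\cX$ and $y'\in\cY$,
\[
\ip{\nabla_x\cL(x,y),x-x'}\le3\epsilon,\qquad \ip{\nabla_y\cL(x,y),y'-y}\le3\epsilon .
\]
\end{lemma}

\begin{lemma}\label{lem:psi}
Fix $\bar y\in\cY$ and $\mu\in(0,1]$. Let $\Psi(x,\theta)\triangleq\max_{y\in\cY}\{\Phi(x,\theta,y)-\frac\mu2\|y-\bar y\|^2\}$, with maximizer $y_\mu(x,\theta)$. Then $\nabla\Psi(x,\theta)=\nabla_{(x,\theta)}\Phi(x,\theta,y_\mu(x,\theta))$, and $\nabla\Psi$ is $(2/\mu)$-Lipschitz.
\end{lemma}

\section{Proposed Method}
Suppose $50\epsilon_*\le\epsilon\le1/10$. Set $\mu\triangleq\epsilon/35$ and $\hat\nu\triangleq\max\{\mu,\min\{\nu,2\sqrt\delta\}\}$. Since $\delta\le\epsilon/50$ and $2\delta\bar\nu\le\epsilon^2/1250$,
\begin{equation}\label{eq:par}
\delta\le\mu\le\hat\nu\le\tfrac1{10},\qquad \delta\hat\nu\le\mu^2 .
\end{equation}

\textbf{Dual update:} The method keeps its own lower-level iterate $\theta_k$ and sets $y_k=y_\mu(x_k,\theta_k)$. This needs no query. It is a single projection when $\Phi$ is linear in $y$.

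\textbf{Primal update:} Given a gradient estimate $G_k$, define a direction $d_k$ and an observed gap $\hat\cG_k$ by one of the rules
\begin{equation}\label{eq:dir}
\begin{aligned}
\text{LMO:}\quad&s_k\in\argmin_{s\in\cX}\ip{G_k,s},&&\hat\cG_k=\ip{G_k,x_k-s_k},&&d_k=s_k-x_k;\\
\text{PO:}\quad&s_k=\cP_\cX(x_k-G_k),&&\hat\cG_k=\|s_k-x_k\|,&&d_k=\frac{s_k-x_k}{\max\{\mu,\hat\cG_k\}}.
\end{aligned}
\end{equation}
In the second case, the projection inequality gives $\ip{G_k,s_k-x_k}\le-\hat\cG_k^2$. Thus, in both cases,
\begin{equation}\label{eq:d}
\|d_k\|\le1,\qquad x_k+\mu^2d_k\in\cX,\qquad\ip{G_k,d_k}\le-\hat\cG_k+\mu .
\end{equation}

\textbf{Lower-level update:} If $\nu\le2\sqrt\delta$, let $q_k$ be the answer to the forward query $(x_k,d_k)$. Otherwise, let
\[
q_k=\frac{\tilde\theta(x_k+2\sqrt\delta\,d_k)-\tilde\theta(x_k)}{2\sqrt\delta}.
\]
In this quotient the oracle errors contribute at most $\sqrt\delta$, and so does the Taylor remainder. In either case,
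\begin{equation}\label{eq:q}
\|q_k-J(x_k)d_k\|\le\hat\nu .
\end{equation}
We move $\theta_k$ along $q_k$ and pull it slowly toward the tilted point $\tilde\theta(x_k)-\mu\nabla_\theta\Phi(x_k,\theta_k,y_k)$.

\begin{algorithm}[ht]
\caption{Tilted Predictor-Corrector Method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0\in\cX$, $\bar y\in\cY$; set $\theta_0\gets\tilde\theta(x_0)$ and $K\gets\lceil\mu^{-3}\rceil$
\FOR{$k=0,\dots,K-1$}
\STATE $y_k\gets y_\mu(x_k,\theta_k)$ and $v_k\gets\nabla_\theta\Phi(x_k,\theta_k,y_k)$
\STATE $G_k\gets\nabla_x\Phi(x_k,\theta_k,y_k)+R(x_k,v_k)$
\STATE Compute $d_k$ and $\hat\cG_k$ by \eqref{eq:dir}, and $q_k$ satisfying \eqref{eq:q}
\STATE $x_{k+1}\gets x_k+\mu^2d_k$
\STATE $\theta_{k+1}\gets\theta_k+\mu^2q_k-\hat\nu^2\big(\theta_k-\tilde\theta(x_k)+\mu v_k\big)$
\ENDFOR
\STATE \textbf{Output}: a pair $(x_k,y_k)$ with the smallest $\hat\cG_k$
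\end{algorithmic}
\end{algorithm}

\section{Analysis of the Proposed Method}
\subsection{Analysis of the Tracking Error}
Write $e_k\triangleq\theta_k-\theta^*(x_k)$, and let $\xi_k\triangleq\mu^2q_k-(\theta^*(x_{k+1})-\theta^*(x_k))$ be the error of the predictor.

\begin{lemma}\label{lem:track}
Throughout Algorithm \ref{alg}, $\|\xi_k\|\le2\mu^2\hat\nu$, $\|e_k\|\le5\mu$ and $\|v_k\|\le2$.
\end{lemma}
\begin{proof}
By \eqref{eq:q} and Assumption \ref{as:low}, $\|\xi_k\|\le\mu^2\hat\nu+\mu^4/2\le2\mu^2\hat\nu\le2\mu\hat\nu^2$. Initially $\|e_0\|\le\delta$. If $\|e_k\|\le5\mu$, then $\|v_k\|\le1+5\mu\le2$. The identity
\[
e_{k+1}=(1-\hat\nu^2)e_k+\xi_k+\hat\nu^2\big(\tilde\theta(x_k)-\theta^*(x_k)-\mu v_k\big)
\]
then gives $\|e_{k+1}\|\le(1-\hat\nu^2)5\mu+\hat\nu^2(2\mu+\delta+2\mu)\le5\mu$.
\end{proof}

\subsection{Analysis of the Potential Function}
Define $E_k\triangleq\Psi(x_k,\theta_k)+\|e_k\|^2/(2\mu)$.

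\begin{lemma}\label{lem:descent}
For every $k<K$, $E_{k+1}-E_k\le-\mu^2\hat\cG_k+16\mu^3$.
\end{lemma}
\begin{proof}
Put $\beta=\mu\hat\nu^2$, $r^*=v_k+e_k/\mu$ and $r=v_k+(\theta_k-\tilde\theta(x_k))/\mu$. Then
\[
\|r-r^*\|\le\delta/\mu,\qquad\theta_{k+1}-\theta_k=\mu^2q_k-\beta r,\qquad e_{k+1}-e_k=\xi_k-\beta r .
\]
Apply Lemma \ref{lem:psi} and expand the quadratic term of $E_{k+1}$ to obtain
\begin{align*}
E_{k+1}-E_k\le{}&\mu^2\ip{\nabla_x\Phi(x_k,\theta_k,y_k),d_k}+\ip{v_k,\theta^*(x_{k+1})-\theta^*(x_k)}\\
&+\ip{r^*,\xi_k-\beta r}\\
&+\tfrac1\mu\big(\mu^4+\|\mu^2q_k-\beta r\|^2+\tfrac12\|\xi_k-\beta r\|^2\big).
\end{align*}
By Lemma \ref{lem:track} and \eqref{eq:d}, the first line is at most
\[
\mu^2(\ip{G_k,d_k}+2\delta)+\mu^4\le-\mu^2\hat\cG_k+3\mu^3+\mu^4 .
\]
For the second line, use $\ip{r^*,\xi_k}\le\frac\beta2\|r^*\|^2+\frac1{2\beta}\|\xi_k\|^2$ and $2\ip{r^*,r}=\|r^*\|^2+\|r\|^2-\|r-r^*\|^2$. They bound it by
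\[
\frac{\|\xi_k\|^2}{2\beta}+\frac{\beta\delta^2}{2\mu^2}-\frac\beta2\|r\|^2
\le2\mu^3+\frac{(\delta\hat\nu)^2}{2\mu}-\frac\beta2\|r\|^2
\le\frac52\mu^3-\frac\beta2\|r\|^2 ,
\]
where the last step is the product condition in \eqref{eq:par}. Since $\|q_k\|\le2$ and $\|\xi_k\|\le\mu^2$, the third line is at most $10\mu^3+3\hat\nu^2\beta\|r\|^2$. Add the three bounds and use $\mu\le\hat\nu\le1/10$.
\end{proof}

\section{Construction and Analysis of the Hard Instances}\label{sec:hard}
In this section, $h$ is a sufficiently large even integer and $M\triangleq2^h$. Absolute constants and fixed powers of $h$ are absorbed into powers of $M$. We first define a search problem and a smooth encoding of it. We then show that every $\epsilon$-stationary pair of a suitable SPB reveals the solution.

\subsection{A Nested Search Problem}
A \emph{word} is a sequence of at most $h$ letters from $\{0,\dots,M-1\}$. A \emph{leaf} is a word of length $h$. We write $\alpha_{<i}$ for the first $i-1$ letters of $\alpha$. Each word $\alpha$ of length less than $h$ has a hidden label $\sigma(\alpha)\in\{0,\dots,M-1\}$. The \emph{target} is the unique leaf $\lambda^*$ with $\lambda^*_i=\sigma(\lambda^*_{<i})$ for all $i$. For any other leaf, let
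\[
t(\lambda)\triangleq\max\{i:\lambda_i\ne\sigma(\lambda_{<i})\},\qquad
\varsigma(\lambda)\triangleq\sgn\big(\lambda_{t(\lambda)}-\sigma(\lambda_{<t(\lambda)})\big).
\]
A \emph{leaf query} at $\lambda$ either reports that $\lambda=\lambda^*$ or returns $(t(\lambda),\varsigma(\lambda))$. Only the last mistake is reported.

\begin{lemma}\label{lem:search}
If the labels are independent and uniform, a randomized procedure with at most $T$ leaf queries queries $\lambda^*$ with probability at most $T(4/h)^h$.
\end{lemma}
\begin{proof}
Fix the random bits of the procedure. Answer a query $\lambda$ by comparing $\lambda_i$ with $\sigma(\lambda_{<i})$ for $i=h,h-1,\dots$, stopping at the first inequality. Call each comparison a \emph{test} of the letter $\lambda_i$ at the word $\lambda_{<i}$. A leaf is \emph{solved} if it is queried, and a shorter word is solved if some test at it gives equality. Let $Q_i$ be the number of solved words of length $i$, and let $Z_\alpha$ be the number of distinct letters tested at $\alpha$. A letter $c$ is tested at $\alpha$ only if the word $\alpha c$ is solved. Hence $\sum_{|\alpha|=i-1}Z_\alpha\le Q_i$.

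Condition on all labels except $\sigma(\alpha)$. The run depends on $\sigma(\alpha)$ only through the outcomes of tests at $\alpha$, so whether $Z_\alpha\ge1$ is now determined. Until equality occurs, the distinct letters tested at $\alpha$ follow a binary decision tree. The first $h/2$ of them therefore contain $\sigma(\alpha)$ for fewer than $2^{h/2}$ of its $2^h$ values. By Markov's inequality,
\[
\Pr(\alpha\text{ is solved})\le2^{-h/2}\Pr(Z_\alpha\ge1)+\Pr(Z_\alpha>h/2)\le\tfrac4h\,\mathbb EZ_\alpha .
\]
Removing the conditioning and summing gives $\mathbb EQ_{i-1}\le(4/h)\mathbb EQ_i$. Finally, $Q_h\le T$, and querying $\lambda^*$ solves the empty word.
\end{proof}

\subsection{A Smooth Encoding}
Fix an even $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is positive exactly on $(-1,1)$. Fix also a nondecreasing $C^\infty$ function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. All derivatives of these functions vanish at their zeros.

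Let $I$ be the set of the $M-1$ binary strings of length less than $h$. For $u\in\R^I$ and $|\alpha|<h$, let $u[\alpha]$ be the coordinate of $u$ indexed by the string of parities of the letters of $\alpha$. Define
\[
W_\alpha(u)\triangleq\prod_{i=1}^{|\alpha|}\chi\big(u[\alpha_{<i}]-\alpha_i\big),
\]
and call $\alpha$ \emph{active} at $u$ if $W_\alpha(u)>0$. Activity does not depend on the labels. We use two facts.
\begin{itemize}
\item[(F1)] Distinct active words of equal length have distinct parity strings. Indeed, at their first difference, the two letters are at distance less than $1$ from the same number, so they are consecutive. In particular, at most $2^i$ words of length $i$ are active.
\item[(F2)] If $u\in[-\frac12,M-\frac12]^I$, successive rounding gives a leaf $\lambda$ with $|u[\lambda_{<i}]-\lambda_i|\le\frac12$ for all $i$. For this leaf, $W_\lambda(u)=1$.
\end{itemize}

A \emph{channel} is a pair $j=(\pi,\varsigma)\in I\times\{\pm1\}$. Its weight $\rho_j(u)$ is the sum of $W_\lambda(u)$ over the leaves $\lambda\ne\lambda^*$ such that $\varsigma(\lambda)=\varsigma$ and $\lambda_{<t(\lambda)}$ has parity string $\pi$. The first two derivatives of $W_\lambda$ are $\cO(h^2)$, so (F1) gives
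\begin{equation}\label{eq:rho}
\textstyle\sum_j\rho_j\le M,\qquad\sum_j\|\nabla\rho_j\|\le M^2,\qquad\sum_j\|\nabla^2\rho_j\|\le M^2 .
\end{equation}
Let $\mathbf 1_\pi$ denote a coordinate vector of $\R^I$.

\begin{lemma}\label{lem:field}
Suppose $u\in[0,M-1]^I$ and $\lambda^*$ is not active at $u$. Then some channel $(\pi,\varsigma)$ satisfies $\rho_{(\pi,\varsigma)}(u)\ge1$, $\rho_{(\pi,-\varsigma)}(u)=0$ and $u-\frac\varsigma2\mathbf 1_\pi\in[0,M-1]^I$.
\end{lemma}
\begin{proof}
Take $\lambda\ne\lambda^*$ from (F2). Put $t=t(\lambda)$, $\varsigma=\varsigma(\lambda)$ and $\alpha=\lambda_{<t}$, and let $\pi$ be the parity string of $\alpha$. Then $\rho_{(\pi,\varsigma)}(u)\ge1$. By (F1), every active leaf $\lambda'$ that contributes to a channel $(\pi,\pm1)$ has $\lambda'_{<t(\lambda')}=\alpha$. Since $|u_\pi-\lambda'_t|<1$ and $\lambda'_t\ne\sigma(\alpha)$, its sign is $\sgn(u_\pi-\sigma(\alpha))$. All these signs thus equal $\varsigma$. Finally, $\varsigma=1$ implies $u_\pi\ge\lambda_t-\frac12\ge\frac12$, and $\varsigma=-1$ implies $u_\pi\le M-\frac32$.
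\end{proof}

Next we let the bumps $W_\lambda$ enter the cube from outside as a time $\tau$ runs from $0$ to $1$. Put
\[
S_i(\tau)\triangleq(M+1)\big(1-\varphi(h\tau-i+1)\big),\qquad\zeta(r)\triangleq\varphi(r+2)\,\varphi(M+1-r).
\]
The cutoff $\zeta$ equals $1$ on $[-1,M]$ and vanishes outside $(-2,M+1)$. For a word $\alpha$ of length $i-1$, contract $u[\alpha]$ toward its label:
\[
\tilde u[\alpha]\triangleq\sigma(\alpha)+\sgn\big(u[\alpha]-\sigma(\alpha)\big)\,\big(|u[\alpha]-\sigma(\alpha)|-S_i(\tau)\big)_+ .
\]
Set $H_{\lambda^*}\equiv0$. For $\lambda\ne\lambda^*$ and $t=t(\lambda)$, set
\[
H_\lambda(u,\tau)\triangleq W_{\lambda_{<t}}(u)\;\zeta\big(u[\lambda_{<t}]\big)\prod_{i=t}^h\chi\big(\tilde u[\lambda_{<i}]-\lambda_i\big)\in[0,1].
\]

\begin{lemma}\label{lem:sweep}
The map $H=(H_\lambda)_\lambda$ is $C^\infty$ and has the following properties.
\begin{itemize}
\item[(a)] The answer to the leaf query $\lambda$ determines the function $H_\lambda$.
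\item[(b)] $H=0$ for $\tau\le0$. For $\tau\ge1$ and $\lambda\ne\lambda^*$, $H_\lambda=W_\lambda$.
\item[(c)] At each point at most $M$ components are nonzero, and the others vanish with all their derivatives. The first and second derivatives of $H$ have norm at most $M^3$.
\item[(d)] For each $u\in[-1,M]^I$ and $\tau\in\R$, there is $\omega\in\R^I$ with $\|\omega\|\le M^2$ such that $H$ has zero derivative in the direction $(\omega,1)$. Moreover, $\omega_\pi\le0$ if $u_\pi>M-1$, and $\omega_\pi\ge0$ if $u_\pi<0$.
\end{itemize}
\end{lemma}
\begin{proof}
For a letter $c$ and $|\alpha|=i-1$, the definition of $\tilde u$ gives
\begin{equation}\label{eq:factor}
\chi(\tilde u[\alpha]-c)=
\begin{cases}
\chi(u[\alpha]-c-S_i)&\text{if }c>\sigma(\alpha),\\
\chi(u[\alpha]-c+S_i)&\text{if }c<\sigma(\alpha),\\
\chi\big((|u[\alpha]-c|-S_i)_+\big)&\text{if }c=\sigma(\alpha).
\end{cases}
\end{equation}
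All three expressions are smooth, the last because $S_i\ge0$ and $\chi$ is constant near $0$. In $H_\lambda$, the sign $\varsigma(\lambda)$ selects the case for $i=t$, and the third case applies for $i>t$. This proves (a).

If $S_t=M+1$, the factor with $i=t$ vanishes on $[-2,M+1]$, because $c\ge1$ in the first case and $c\le M-2$ in the second. The cutoff then forces $H_\lambda=0$. If all $S_i$ are zero, then $\tilde u[\alpha]=u[\alpha]$ and $H_\lambda=W_\lambda$. This proves (b). For $\tau\notin[0,1]$, the count in (c) follows from (F1), and (d) holds with $\omega=0$.

Now let $\tau\in[(\ell-1)/h,\ell/h]$ with $1\le\ell\le h$. Then $S_i=0$ for $i<\ell$, $S_i=M+1$ for $i>\ell$, and $S_i'=0$ for $i\ne\ell$. If $H_\lambda\ne0$, then $t(\lambda)\le\ell$, so the labels and the first $\ell$ letters determine $\lambda$. In addition, $\lambda_{<\ell}$ is active and $|\tilde u[\lambda_{<\ell}]-\lambda_\ell|<1$. This leaves at most $2^{\ell-1}\cdot2\le M$ leaves. A factor that vanishes does so with all its derivatives. Each component is a product of at most $h+1$ factors whose first and second derivatives are $\cO(hM)$ and $\cO(h^2M^2)$. The first two derivatives of $H$ are therefore $\cO(\sqrt M\,h^4M^2)$, which proves (c).

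For (d), put $\omega[\alpha]=S_\ell'(\tau)\sgn(u[\alpha]-\sigma(\alpha))$ for each active word $\alpha$ of length $\ell-1$, and set the other coordinates to zero. This is well defined by (F1). We have $\|\omega\|=\cO(hM^{3/2})$, and the sign conditions hold because $S_\ell'\le0$. Consider a nonzero component $H_\lambda$, and let $\alpha=\lambda_{<\ell}$. Since $\zeta'=0$ on $[-1,M]$, only the factor $\chi(\tilde u[\alpha]-\lambda_\ell)$ can have a nonzero derivative along $(\omega,1)$. If $u[\alpha]\ne\sigma(\alpha)$, this factor is locally a Lipschitz function of $|u[\alpha]-\sigma(\alpha)|-S_\ell$, whose derivative along $(\omega,1)$ is zero. If $u[\alpha]=\sigma(\alpha)$, then $\omega[\alpha]=0$ and $\tilde u[\alpha]$ stays equal to $\sigma(\alpha)$.
\end{proof}

\subsection{The Saddle Point Problem}
Fix $\eta\in(0,1)$. For the rest of this section, let $\epsilon$ be sufficiently small and suppose that
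\begin{equation}\label{eq:regime}
\delta\le\epsilon,\qquad\delta\bar\nu\ge\epsilon^{2-\eta}.
\end{equation}
Let $h$ be the largest even integer with $M^{27}\le\epsilon^{-\eta}$, and put
\[
A\triangleq M^8\epsilon,\qquad N\triangleq\big\lceil(AM^3/\delta)^2\big\rceil,\qquad w\triangleq\frac1{M\sqrt N},\qquad a\triangleq\frac A{Nw}=\frac{AM}{\sqrt N}.
\]
We have $\sqrt N\le2M^{11}\epsilon/\delta$ and $\delta^3\ge(\delta\bar\nu)^2\ge\epsilon^{4-2\eta}$. Consequently,
\begin{equation}\label{eq:scales}
\begin{gathered}
N\ge M^{22},\qquad aM^2\le\delta,\\
AM^7\sqrt N\le\frac{2M^{26}\epsilon^2}\delta\le\bar\nu,\qquad
AM^{10}N^{3/2}\le\frac{8M^{51}\epsilon^4}{\delta^3}\le1 .
\end{gathered}
\end{equation}

Each channel $j$ has $N$ \emph{blocks}, indexed by $b=0,\dots,N-1$. The primal variable is $x=(z,s)$, where $z\in\R^I$ and $s=(s_{jb})$ with $s_{jb}\in\R^I$. The dual variable is $y=(y_{jb})$, where each $y_{jb}$ has one coordinate per leaf. Define
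\[
\cX\triangleq M^{-2}[0,M-1]^I\times\{s:\|s\|\le\tfrac14\},\qquad
\cY\triangleq\{y\ge0:\|y_{jb}\|_1\le w\text{ for all }j,b\}.
\]
The channel $j=(\pi,\varsigma)$ has the \emph{clock} $p_j\triangleq\frac12-\varsigma z_\pi$. From now on, $\rho_j$ stands for $\rho_j(M^2z)$, and
\[
H_{jb}\triangleq H(Ns_{jb},\,Np_j-b).
\]
A block is \emph{finished} if $Np_j-b\ge1$ and \emph{open} if $0<Np_j-b<1$. Each channel has at most one open block. The lower-level variable is $\theta=(\theta_\circ,(\theta_{jb}))$, and we set
\begin{gather*}
\theta^*_\circ(x)\triangleq-2A\sum_j\rho_jp_j,\qquad\theta^*_{jb}(x)\triangleq a\rho_jH_{jb},\qquad g(x,\theta)\triangleq\tfrac12\|\theta-\theta^*(x)\|^2,\\
\Phi(x,\theta,y)\triangleq\tfrac14\dist(s,B)^2+\tfrac12\theta_\circ+\sum_{j,b}\ip{y_{jb},\theta_{jb}}.
\end{gather*}
Here $B$ is the box in which every coordinate of $s$ lies in $[0,(M-1)/N]$. The data $\Phi,\cX,\cY$ do not depend on the labels. Substitution gives
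\begin{equation}\label{eq:L}
\cL(x,y)=\tfrac14\dist(s,B)^2+\sum_j\rho_j\,(P_j-Ap_j),\qquad P_j\triangleq a\sum_b\ip{y_{jb},H_{jb}}.
\end{equation}

The idea behind \eqref{eq:L} is as follows. Unless the target has been found, a nearly optimal $y$ makes $P_j$ count the finished blocks, so $P_j\approx Ap_j$. The derivative of $\rho_j$ then has little effect. However, Lemma \ref{lem:sweep}(d) lets a clock advance while $P_j$ stays fixed. What remains is the force $A\sum_j\rho_j\nabla p_j$, and by Lemma \ref{lem:field} it can be in equilibrium only near the target.

\begin{lemma}\label{lem:valid}
For every choice of labels, Assumptions \ref{as:up} and \ref{as:low} hold, and $\|J(x)\|\le\bar\nu$ for all $x$.
\end{lemma}
\begin{proof}
There are at most $2MN$ blocks. The squared diameters of $\cX$ and $\cY$ are at most $1/M+1/4$ and $4/M$. The gradient of $\Phi$ is $1$-Lipschitz. At $(x,\theta^*(x),y)$, its parts with respect to $s$, $\theta_\circ$, $(\theta_{jb})$ and $y$ have norms at most $1/8$, $1/2$, $\sqrt{2/M}$ and $aM^{3/2}\sqrt N\le1/M$. This verifies Assumption \ref{as:up}.

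Move $x$ in a unit direction. Let $V_{jb}$ be the speed of the argument of $H_{jb}$, counting its time component only if the block is open. In the other blocks, all derivatives involving time vanish. Each coordinate of $z$ drives two clocks, so $\sum_{j,b}V_{jb}^2\le2N^2$. By \eqref{eq:rho}, the first two derivatives of $\rho_j$ with respect to $z$ are at most $M^4$ and $M^6$. Lemma \ref{lem:sweep}(c) now bounds the first and second directional derivatives of $\theta^*_{jb}$ by
\[
a(M^5+M^4V_{jb})\qquad\text{and}\qquad a(M^7+2M^7V_{jb}+M^4V_{jb}^2)\le2aM^7(1+V_{jb}^2).
\]
Over all blocks, the first bounds have Euclidean norm at most $\frac12aM^6N$, and the second have sum at most $\frac12aM^9N^2$. Since $|p_j|\le1$ wherever $\rho_j\ne0$, the first two derivatives of $\theta^*_\circ$ are $\cO(AM^6)$. Hence $\|J\|\le aM^6N=AM^7\sqrt N$, and $J$ has Lipschitz constant at most $aM^9N^2=AM^{10}N^{3/2}$. Apply \eqref{eq:scales}.
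\end{proof}

\subsection{Analysis of the Stationary Pairs}
\begin{lemma}\label{lem:stat}
If $(x,y)$ is $\epsilon$-stationary in either sense, then $\lambda^*$ is active at $M^2z$ or at one of the points $Ns_{jb}$.
\end{lemma}
\begin{proof}
Suppose that $\lambda^*$ is active at none of these points.

\emph{Step 1: stationarity in $s$.} Put $\bar s=\cP_B(s)$ and $\Gamma=\nabla_s\cL=\frac12(s-\bar s)+f$, where $f$ is the gradient in $s$ of the sum in \eqref{eq:L}. By Lemma \ref{lem:sweep}(c), $\|f_{jb}\|\le a\rho_jNM^3w\le AM^4$. From \eqref{eq:scales},
\[
\|f\|\le AM^4\sqrt{2MN}\le\tfrac1{32},\qquad\|\bar s\|\le\sqrt2\,M^2/\sqrt N\le\tfrac1{16}.
\]
Since $s=\bar s+2\Gamma-2f$, we get $\ip{\Gamma,s}\ge-\|\Gamma\|/8$. Lemma \ref{lem:gap} gives $\ip{\Gamma,s}+\|\Gamma\|/4\le3\epsilon$, so
\begin{equation}\label{eq:Gamma}
\|\Gamma\|\le24\epsilon .
\end{equation}
It follows that $\|s_{jb}-\bar s_{jb}\|\le48\epsilon+2AM^4\le1/(2N)$. Thus $Ns_{jb}\in[-\frac12,M-\frac12]^I$ for every block.

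\emph{Step 2: stationarity in $y$.} The maximum of $P_j$ over $\cY$ is $P_j^*=\frac AN\sum_b\|H_{jb}\|_\infty$. By Step 1, (F2) and the inactivity of $\lambda^*$, every finished block has $\|H_{jb}\|_\infty=1$. Since $p_j\in[0,1]$, the channel has $\lfloor Np_j\rfloor$ finished blocks and at most one open block. Hence $|P_j^*-Ap_j|\le A/N$. Let $\Delta_j=P_j^*-P_j\in[0,A]$. As $\cL$ is linear in $y$ and $\cY$ is a product, Lemma \ref{lem:gap} gives
\begin{equation}\label{eq:dual}
\sum_j\rho_j\Delta_j\le3\epsilon,\qquad\text{and also}\qquad|P_j-Ap_j|\le\Delta_j+A/N .
\end{equation}

\emph{Step 3: a descent direction.} Let $j_0=(\pi,\varsigma)$ be the channel given by Lemma \ref{lem:field} at $M^2z$, and put $\dot z=-\varsigma\mathbf 1_\pi/(2M^2)$. If $j_0$ has an open block $b$, take $\omega$ from Lemma \ref{lem:sweep}(d) at the argument of $H_{j_0b}$ and put $\dot s_{j_0b}=\omega/(2M^2)$. Set all other parts of $\dot s$ to zero. A dot denotes the derivative along $(\dot z,\dot s)$, with $y$ fixed. We have $(z+\dot z,s)\in\cX$ and $\|\dot s\|\le\frac12$. Lemma \ref{lem:gap} and \eqref{eq:Gamma} therefore imply
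\begin{equation}\label{eq:lowder}
\dot\cL\ge-15\epsilon .
\end{equation}

We now bound $\dot\cL$ from above. The distance term in \eqref{eq:L} has a nonpositive derivative, by the sign conditions on $\omega$. In channel $j_0$ we have $\rho_{j_0}\ge1$ and $\dot p_{j_0}=1/(2M^2)$. The argument of its open block moves in a multiple of $(\omega,1)$, so $\dot P_{j_0}=0$. The channel $(\pi,-\varsigma)$ has weight zero, and every other channel has $\dot p_j=\dot P_j=0$. Hence
\[
\dot\cL\le-\frac A{2M^2}+\sum_j|\dot\rho_j|\,(\Delta_j+A/N).
\]
A nonnegative function $\psi$ on $\R$ with $|\psi''|\le C$ satisfies $(\psi')^2\le2C\psi$. The point $M^2z$ moves with speed $\frac12$, so \eqref{eq:rho} yields $|\dot\rho_j|\le M\sqrt{\rho_j}$. By the Cauchy--Schwarz inequality and \eqref{eq:dual}, the last sum is at most
\[
M\sqrt{3\epsilon\cdot2MA}+\frac{MA}N\sqrt{2M\cdot M}=\frac{\sqrt6\,A}{M^{5/2}}+\frac{\sqrt2\,M^2A}N\le\frac A{4M^2}.
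\]
Thus $\dot\cL\le-A/(4M^2)=-M^6\epsilon/4$, which contradicts \eqref{eq:lowder}.
\end{proof}

\subsection{Analysis of the Oracle}
\begin{lemma}\label{lem:oracle}
Let $\kappa\ge2$. The instance has a $(\delta,\nu)$-oracle whose reverse products have error at most $\epsilon^\kappa\|v\|$ and whose answers can each be computed from at most $\epsilon^{-2\kappa-1}$ leaf queries.
\end{lemma}
\begin{proof}
Answer forward queries by zero, which Lemma \ref{lem:valid} permits. Answer a solution query by $\theta^*(x)$ with the open blocks replaced by zero. The error is at most $a\sqrt M\sum_j\rho_j\le aM^2\le\delta$.

For a reverse query, form $v'$ from $v$ by setting to zero the entries in open blocks that have absolute value at most $\epsilon^\kappa\|v\|/(2M)$. Return $J(x)^\top v'$. By Lemma \ref{lem:sweep}(c), at most $2M^2$ rows of $J(x)$ in open blocks are nonzero. Since $\|J\|\le1$, the error is at most $\epsilon^\kappa\|v\|$. This is at most $\delta\|v\|$, because \eqref{eq:regime} implies $\delta\ge\epsilon^{4/3}$.

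To compute the answers, query the leaves active at $M^2z$ and at the points $Ns_{jb}$. These at most $M+2M^2N$ queries determine the values and gradients at $x$ of the weights, of $\theta^*_\circ$ and of the finished blocks. Blocks that are neither finished nor open have zero value and gradient. For a reverse query, also query the leaves indexing the nonzero entries of $v'$ in open blocks. There are at most $4M^2\epsilon^{-2\kappa}$ of them, and Lemma \ref{lem:sweep}(a) supplies the corresponding rows. The total is at most $\epsilon^{-2\kappa-1}$, since $M^{18}N\le1/\epsilon$ by \eqref{eq:scales}.
\end{proof}

\section{Complexity Results}
\subsection{Convergence Rate of Algorithm \ref{alg}}
\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:up} and \ref{as:low} hold and $50\epsilon_*\le\epsilon\le1/10$. With any $(\delta,\nu)$-oracle, Algorithm \ref{alg} returns a pair that is $\epsilon$-stationary in the sense of the rule chosen in \eqref{eq:dir}. It runs for $\lceil(35/\epsilon)^3\rceil$ iterations, each with at most three queries and one LMO or PO call for $\cX$.
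\end{theorem}
\begin{proof}
The function $x\mapsto\Psi(x,\theta^*(x))$ is $\sqrt2$-Lipschitz on $\cX$, and $\Psi(x,\cdot)$ is $2$-Lipschitz within distance $1$ of $\theta^*(x)$. Lemma \ref{lem:track} gives
\[
E_0-E_K\le\sqrt2+2\delta+10\mu+\delta^2/(2\mu)\le3 .
\]
Summing Lemma \ref{lem:descent}, we find that the output index satisfies $\hat\cG_k\le3/(\mu^2K)+16\mu\le19\mu$. Moreover,
\[
\|\nabla_x\cL(x_k,y_k)-G_k\|\le\sqrt2\,\|e_k\|+2\delta\le10\mu,
\]
so $\cG_\cX(x_k,y_k)\le29\mu$. The optimality of $y_k$ means that
\[
y_k=\cP_\cY\big(y_k+\nabla_y\Phi(x_k,\theta_k,y_k)-\mu(y_k-\bar y)\big).
\]
Hence $\cG_\cY(x_k,y_k)\le\|e_k\|+\mu\le6\mu$. The two gaps sum to at most $35\mu=\epsilon$.
\end{proof}

\subsection{Lower Bound and the Threshold}
\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ and $\kappa\ge2$, there is $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\epsilon_*\ge\epsilon^{1-\eta}$. Suppose that a randomized algorithm makes at most $T$ queries and returns an $\epsilon$-stationary pair, in either sense, with probability at least $2/3$, for every instance satisfying Assumptions \ref{as:up} and \ref{as:low} and every $(\delta,\nu)$-oracle. Then
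\[
T\ge(1/\epsilon)^{(\eta/20)\ln\ln(1/\epsilon)} .
\]
This holds even if $\Phi$ is linear in $y$, $\nabla^2_{\theta\theta}g$ is the identity, and the reverse products have error at most $\epsilon^\kappa\|v\|$. If $\delta>\epsilon$, no finite $T$ suffices.
\end{theorem}
\begin{proof}
First let $\delta>\epsilon$, and put $\delta'=\min\{\delta,\frac12\}>\epsilon$. Take $\cX=\{0\}$, $\cY=[-\frac12,\frac12]$, $\Phi=y\theta$ and $g=\frac12(\theta\mp\delta')^2$. For both signs, zero is a valid answer to every query, and the products are exact. The dual gaps are $\min\{\delta',\frac12\mp y\}$, and one of them equals $\delta'$. No output works for both instances, so one of the success probabilities is at most $\frac12$.

Now let $\delta\le\epsilon$. For small $\epsilon$, we have $\sqrt{\delta\bar\nu}\ge\epsilon^{1-\eta}-\epsilon\ge\epsilon^{1-\eta/2}$, so \eqref{eq:regime} holds. Run the algorithm on the instance of Section \ref{sec:hard} with independent uniform labels, and simulate the oracle of Lemma \ref{lem:oracle} by leaf queries. At the output, query all leaves active at $M^2z$ or at some $Ns_{jb}$. By Lemma \ref{lem:stat}, this procedure queries $\lambda^*$ whenever the algorithm succeeds. Lemma \ref{lem:search} gives
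\[
\tfrac23\le(T+1)\,\epsilon^{-2\kappa-1}(4/h)^h .
\]
As $\epsilon\to0$, the choice of $h$ gives
\[
h\ln(h/4)=(1+o(1))\,\frac\eta{27\ln2}\,\ln(1/\epsilon)\ln\ln(1/\epsilon).
\]
Since $27\ln2<20$, the bound follows.
\end{proof}

\begin{corollary}
Fix $r>0$ and let $\delta=\epsilon^r$, with $\epsilon\to0$.
\begin{itemize}
\item[(a)] Without forward products, $\cO(\epsilon^{-3})$ queries suffice if $r>4/3$, and no polynomial number suffices if $r<4/3$.
\item[(b)] With forward products of error $\nu=\delta^\gamma$, where $\frac12\le\gamma\le1$, the same statement holds with the threshold $2/(1+\gamma)$. In particular, the threshold is $1$ when $\nu=\delta$.
\end{itemize}
At each threshold exponent, $\delta\le c\epsilon^r$ suffices for an absolute constant $c>0$.
\end{corollary}
\begin{proof}
By \eqref{eq:floor}, $\epsilon_*$ is within a factor $2$ of $\delta^{3/4}$ in (a) and of $\delta^{(1+\gamma)/2}$ in (b). Apply Theorems \ref{thm:upper} and \ref{thm:lower}.
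\end{proof}

\begin{remark}
Suppose that the Hessians of $g$ are Lipschitz, as in \cite{AY}, and can be applied at $(x,\tilde\theta(x))$. A forward product of error $\cO(\delta)$ then costs one more linear solve with the matrix $\nabla^2_{\theta\theta}g$. This additional solve relaxes the required lower-level accuracy from $\epsilon^{4/3}$ to $\epsilon$.
\end{remark}

\begin{remark}
Theorem \ref{thm:lower} concerns dimension-free bounds. Its instances have $n$ polynomial in $1/\epsilon$ and $m=\exp(\cO(\ln^2(1/\epsilon)))$. Some growth of $m$ is necessary, because $m$ reverse queries simulate a forward query with $\nu=\delta\sqrt m$. Theorem \ref{thm:upper} does not count the work of computing $y_k$, and we do not claim that its query count is optimal.
\end{remark}

\section{Conclusions}
We determined the exponent of the lower-level accuracy needed to solve \eqref{eq:spb} with polynomially many queries. It is $4/3$ when the solver provides solutions and reverse products, and it decreases to $1$ as forward products become accurate. On the hard side of the threshold, our bound is superpolynomial. Whether the complexity there is exponential in a power of $\delta\bar\nu/\epsilon^2$ remains open.

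\appendix
\section{Proofs of the Auxiliary Lemmas}
\subsection{Proof of Lemma \ref{lem:gap}}
Let $C$ be a compact convex set of diameter at most $1$, let $c,c'\in C$, and put $c^+=\cP_C(c-G)$. The projection inequality gives $\ip{G,c^+-c'}\le\ip{c-c^+,c^+-c'}\le\|c-c^+\|$. Hence
\[
\ip{G,c-c'}\le(1+\|G\|)\,\|c-c^+\| .
\]
Apply this with $G=\nabla_x\cL$ and with $G=-\nabla_y\cL$, both of norm less than $2$. For the LMO gap, the primal inequality holds by definition. \qed

\subsection{Proof of Lemma \ref{lem:psi}}
The gradient formula is Danskin's theorem. Let $y$ and $y'$ be the maximizers at $u=(x,\theta)$ and $u'=(x',\theta')$. Adding their optimality conditions and using concavity gives
\[
\mu\|y-y'\|^2\le\ip{\nabla_y\Phi(u,y')-\nabla_y\Phi(u',y'),\,y-y'}\le\|u-u'\|\,\|y-y'\| .
\]
Thus $y_\mu$ is $(1/\mu)$-Lipschitz, and $\nabla\Psi$ has Lipschitz constant at most $1+1/\mu\le2/\mu$. \qed

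\end{document}
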